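# Relaxations Harder than the Problem: Sharp Approximation Thresholds for Bi-Linear Copositive Hierarchies under Randomized Almost-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Standard bi-quadratic optimization is equivalent to a bi-linear program over two completely positive cones, and has an approximation scheme with running time $n^{O(1/\varepsilon)}$. Ling, Zhang and Qi replaced these cones by doubly nonnegative cones with copositive cuts, and asked how the resulting program can be approximated. We answer this question under the randomized Almost-Exponential Time Hypothesis, at every fixed level of Parrilo's hierarchy. Take moments of degree $k$, where $k=2$ is the doubly nonnegative case, and any polynomial-time computable cuts that depend only on the dimension. Every constant relative ratio below $1-1/k$ is attainable in polynomial time. Every constant ratio above $1-1/k$ requires time $n^{(\log n)^{1-o(1)}}$, nearly matching the known quasi-polynomial upper bound. Under a nonuniform, almost-everywhere version of the hypothesis, we also treat all bi-linear relaxations whose factors are doubly nonnegative and admit polynomial-time linear optimization. None has an approximation scheme with running time $n^{\mathrm{poly}(1/\varepsilon)}$, even if its cuts depend on the objective.

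**Key words:** *standard bi-quadratic optimization, bi-linear semidefinite relaxation, copositive cuts, approximation ratio, hardness of approximation*

**Mathematics Subject Classification:** *90C26, 90C22, 90C59, 68Q17*

## 1 Introduction

This paper concerns bi-linear programs of the form

$$
\begin{array}{ll}
\max & p_{\mathcal A}(X,Y):=(\mathcal AX)\bullet Y=\sum\limits_{i,j,i',j'=1}^n a_{iji'j'}X_{ij}Y_{i'j'}\\
\text{s.t.}& X\in K,\quad Y\in K',
\end{array}\tag{1.1}
$$

where $\mathcal A$ is a rational tensor, symmetric in $i,j$ and in $i',j'$. The sets $K,K'$ are compact and convex, and satisfy

$$
\mathcal C_n\subseteq K,K'\subseteq\mathcal D_n. \tag{1.2}
$$

Here $\mathcal C_n=\mathrm{conv}\{xx^\top\mid x\in\Delta_n\}$, where $\Delta_n$ is the standard simplex, and $\mathcal D_n$ consists of the nonnegative positive semidefinite matrices whose entries sum to one. Minimization is covered by changing the sign of $\mathcal A$.

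For $K=K'=\mathcal C_n$, problem (1.1) is equivalent to the *standard bi-quadratic optimization problem* (StBQP) [20, Theorem 5.1]. Since $\mathcal C_n$ is intractable, Ling, Zhang and Qi [20, (5.6)] proposed the relaxation

$$
K=\{X\in\mathcal D_n\mid P_i\bullet X\ge0\ \forall i\},\qquad
K'=\{Y\in\mathcal D_n\mid Q_j\bullet Y\ge0\ \forall j\}, \tag{1.3}
$$

with copositive matrices $P_i,Q_j$. They left open how to choose these cuts and how to solve the relaxed problem approximately.

StBQP itself can be approximated well. Extending the result of Bomze and de Klerk [8] for one simplex, Ling, He and Qi [19] gave a polynomial time approximation scheme (PTAS) with running time $n^{O(1/\varepsilon)}$. For general convex subsets of a simplex, sampling gives running time $n^{O(\log n/\varepsilon^2)}$; see [4, 6]. Conditional quasi-polynomial lower bounds are known for free games [1] and dense subgraphs [9]. In those problems, explicit constraints force every feasible point to have large support. No such constraint can occur in (1.2), since all of $\mathcal C_n$ is feasible. To our knowledge, the existence of a PTAS for (1.3) has remained open.

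We show that the relaxations are harder to approximate than StBQP. Our assumptions are two forms of Manurangsi's Almost-Exponential Time Hypothesis (Almost-ETH) [21].

- **(H1)** For every $\gamma>0$, no randomized algorithm decides 3SAT with $m$ clauses in time $O(2^{m^{1-\gamma}})$.
- **(H2)** For every $\gamma>0$ and all sufficiently large $m$, no Boolean circuit of size $2^{m^{1-\gamma}}$ decides 3SAT with $m$ clauses.

We do not use ETH or Gap-ETH, whose recent refutation is reported in [21].

Our main result, Theorem 4.6, concerns the degree-$k$ level of Parrilo's hierarchy [24], with polynomial-time computable cuts depending only on $n$. Under (H1), its polynomial-time approximation threshold is exactly $1-1/k$. In particular, the threshold of (1.3) is $1/2$ for every such choice of cuts.

Theorem 5.2 concerns all sets (1.2) that admit polynomial-time linear optimization, even those chosen after seeing $\mathcal A$. Under (H2), none gives a program with an $n^{\mathrm{poly}(1/\varepsilon)}$-time approximation scheme.

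Both proofs use graphs on which the relaxation has a large value, but only at matrices of large support. The relaxation gap then plays the role of the missing constraints.

We use the following notation. Matrices may be indexed by any finite set $V$, and logarithms are natural. We regard $X\in\mathcal D_V$ as the distribution of an ordered pair, and write $X(S,T)=\sum_{u\in S,v\in T}X_{uv}$. For a simple graph $G=(V,E)$, put

$$
e_G(X;S)=\sum_{u,v\in S,\ uv\in E}X_{uv},\qquad e_G(X)=e_G(X;V),
$$

where the sum runs over ordered pairs. We call $G$ *$(s,\rho)$-sparse* if $e_G(X;S)\le\rho X(S,S)$ for all nonnegative $X\succeq0$ and all $|S|\le s$. The *link* of a clique is the graph induced on its common neighbors; the link of the empty clique is $G$. The all-ones matrix is $J$.

Section 2 gives the algorithms, and Section 3 the basic reduction. The two lower bounds are proved in Sections 4 and 5.

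## 2 Approximation Solutions of the Relaxations

Let $p^{\max}$ and $p^{\min}$ be the extreme values of $p_{\mathcal A}$ on $K\times K'$. We use the quality measure of [20].

**Definition 2.1.** An algorithm has *ratio* $\rho$ if it returns a feasible pair with
$$p_{\mathcal A}(X,Y)-p^{\min}\ge\rho\,(p^{\max}-p^{\min}).$$

For a nonnegative tensor, such a pair has value at least $\rho\,p^{\max}$.

**Definition 2.2.** A *tractable semidefinite relaxation* assigns to each $\mathcal A$ sets $K,K'$ satisfying (1.2), and has the following deterministic oracle for each of them. Given $\mathcal A$, a rational symmetric matrix $C$ and $\eta>0$, the oracle returns a point of the set that maximizes $C\bullet X$ up to error $\eta(\max C_{ij}-\min C_{ij})$. Its running time is polynomial in the input length and $1/\eta$.

The main examples are as follows. Fix $k\ge2$. A *$k$-law* on $V$ is a permutation-invariant probability distribution $\mu$ on $V^k$ such that

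$$
\big(\mu(w,u,v)\big)_{u,v\in V^r}\succeq0\qquad(1\le r\le k/2,\ w\in V^{k-2r}). \tag{2.1}
$$

Let $\mathcal M_V^k$ be the set of marginals of $k$-laws on two coordinates. This is the normalized dual of Parrilo's cone of order $k-2$ [17, 24]: after the substitution $x_i=z_i^2$, the conditions (2.1) describe the parity blocks of the moment matrix. We have $\mathcal C_V\subseteq\mathcal M_V^k\subseteq\mathcal M_V^2=\mathcal D_V$.

Applying a Markov kernel independently to the $k$ coordinates preserves (2.1). Hence

$$
X\in\mathcal M_V^k\ \Longrightarrow\ \Pi^\top X\Pi\in\mathcal M_W^k \tag{2.2}
$$

for every row-stochastic $V\times W$ matrix $\Pi$.

Given lists of copositive matrices computable in polynomial time, consider

$$
K=\{X\in\mathcal M_n^k\mid P_i\bullet X\ge0\ \forall i\},\qquad
K'=\{Y\in\mathcal M_n^k\mid Q_j\bullet Y\ge0\ \forall j\}. \tag{2.3}
$$

For $k=2$ this is (1.3). The admissible laws form a bounded set with a semidefinite description of polynomial size. This set contains the laws $x^{\otimes k}$ with $x\in\Delta_n$ and $kx$ integral, which span a full-dimensional rational simplex of symmetric distributions. Thus (2.3) is tractable by the ellipsoid method [14].

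The next theorem uses standard sampling arguments. Part (i) adapts the method of [16], and part (ii) is essentially known [4, 6].

**Theorem 2.3.** *Let $\varepsilon>0$.*

*(i) For fixed $k$, problem (1.1) over (2.3) can be approximated with ratio $1-1/k-\varepsilon$ in polynomial time.*

*(ii) For every tractable semidefinite relaxation, ratio $1-\varepsilon$ is attainable with $n^{O(\log n/\varepsilon^2)}$ oracle calls.*

*Proof.* Let $R$ be the difference between the largest and smallest entries of $\mathcal A$. Each matrix $(e_ie_j^\top+e_je_i^\top)/2$ is an affine combination of points of $\mathcal C_n$ with coefficients $2,-1/2,-1/2$. Therefore $R\le9(p^{\max}-p^{\min})$. Let $(X^*,Y^*)$ be optimal, and use oracle accuracy $\eta=\varepsilon/36$.

(i) Draw a tuple from a $k$-law with marginal $X^*$, and let $x$ be its empirical distribution. With $e$ the all-ones vector,
$$\mathrm E[xx^\top]=(1-1/k)X^*+(1/k)\,\mathrm{Diag}(X^*e).$$
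The diagonal matrix belongs to $\mathcal C_n$. So some $x\in\Delta_n$ with $kx$ integral satisfies
$$p_{\mathcal A}(xx^\top,Y^*)\ge(1-1/k)p^{\max}+p^{\min}/k.$$
It suffices to enumerate these $O(n^k)$ points and call the oracle of $K'$ for each.

(ii) By Hoeffding's inequality, some symmetrized empirical distribution $\hat X$ of $O(\log n/\eta^2)$ pairs satisfies $|\mathcal A\hat X-\mathcal AX^*|\le\eta R$ entrywise. Enumerate all candidates $\hat X$. For each, optimize $Y\in K'$ against $\hat X$, and then $X\in K$ against $Y$. For the right candidate,
$$
p_{\mathcal A}(X,Y)\ge p_{\mathcal A}(X^*,Y)-\eta R\ge p_{\mathcal A}(\hat X,Y)-2\eta R\ge p_{\mathcal A}(\hat X,Y^*)-3\eta R\ge p^{\max}-4\eta R.\qquad\square
$$

## 3 Tensors Built from Graphs and Formulas

A formula is *$\delta$-unsatisfiable* if every assignment violates at least a fraction $\delta$ of its clauses. Dinur's PCP theorem [12] gives a polynomial-time reduction from 3SAT with $m_0$ clauses to 3SAT with $m_0(\log m_0)^{O(1)}$ clauses. It preserves satisfiability and maps unsatisfiable formulas to $2\delta$-unsatisfiable ones, and each variable of the output occurs in at most $B$ clauses. Here $\delta>0$ and $B$ are absolute constants.

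Let $\mathrm{Gap}_m$ be the problem of separating satisfiable from $\delta$-unsatisfiable formulas of the following kind. There are exactly $m$ clauses of three literals each, on $3m$ variables, and each variable occurs in at most $B$ clauses. Literals may repeat, and variables may be unused. By taking disjoint copies and padding with clauses on fresh variables, we see that (H1) and (H2) imply the same statements for $\mathrm{Gap}_m$.

For a graph $G$, a matrix $X\in\mathcal D_V$ and $S\subseteq V$, we call
$$(h,l)=\big(e_G(X;S),\,1-X(S,S)\big)$$
the *profile* of $(X,S)$. Given two profiles, put
$$\Phi=hh'+hl'+lh'.$$
If $G$ is $(s,\rho)$-sparse with $\rho\le1$, and both sets have size at most $s$, then $h\le\rho(1-l)$ and $h'\le\rho(1-l')$. It follows that

$$
\Phi\le\rho(1-ll')\le\rho. \tag{3.1}
$$

The following construction places a birthday repetition game [1] on the vertices of $G$.

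**Proposition 3.1.** *Let $0<\varepsilon<1$, and let $t\ge2$ and $s\ge t^2(4/\varepsilon)^t$ be integers. From $G=(V,E)$ and an instance $\varphi$ of $\mathrm{Gap}_m$, one can construct a $0/1$ tensor $\mathcal A(G,\varphi)$ on an index set $\Omega=V\times\Sigma$, with*
$$\log|\Omega|=O(1+m/t+\log|V|),$$
*in time polynomial in $|\Omega|$ and $m$. The construction uses random lists that depend only on $V,m,t$, and that are good, in the sense defined below, with probability at least $1-e^{-m}$.*

*(i) Each satisfying assignment of $\varphi$ determines an injection $\iota:V\to\Omega$ such that*
$$p_{\mathcal A}(X,Y)\ge e_{\iota G}(X)\,e_{\iota G}(Y)\qquad(X,Y\in\mathcal D_\Omega),$$
*where $\iota G$ is the graph on $\Omega$ whose edges are the images of those of $G$.*

*(ii) Suppose that the lists are good and $\varphi$ is $\delta$-unsatisfiable. Let $\bar X,\bar Y$ be the images of $X,Y\in\mathcal D_\Omega$ under the projection to $V$. There are $S,T\subseteq V$ of size at most $s$ such that $p_{\mathcal A}(X,Y)\le\Phi+\varepsilon$, where $\Phi$ is formed from the profiles of $(\bar X,S)$ and $(\bar Y,T)$.*

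*Proof.* Put $\ell=\lceil(3/\delta)(2m/t+\log|V|)\rceil$. Give each vertex a list of $\ell$ independent uniform clause numbers. Call the lists *good* if any $t$ distinct vertices together miss fewer than $\delta m/3$ clauses. The probability of failure is at most
$$|V|^t\,2^m e^{-\delta t\ell/3}\le e^{-m}.$$

Let $\Sigma=\{0,1\}^{3\ell}$. An element $(u,\sigma)\in\Omega$ assigns values to the variable occurrences in the list of $u$. It is *valid* if these values are consistent and satisfy all listed clauses. Two elements *agree* if both are valid and they coincide on their common variables.

Set $a_{iji'j'}=1$ if both $ij$ and $i'j'$ project to edges of $G$, and each of $i,j$ agrees with each of $i',j'$. All other entries are zero. Restricting a satisfying assignment to each list gives $\iota$ and proves (i).

For (ii), put
$$S=\{u\mid\bar X(\{u\},V)>1/s\},\qquad T=\{v\mid\bar Y(\{v\},V)>1/s\}.$$
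Draw independent pairs from $X$ and $Y$, and select a fixed endpoint of each. Let $\tau$ be the probability that these endpoints agree and project outside $S$ and $T$, respectively. We claim that $\tau\le\varepsilon/4$.

The probability $\tau$ is bi-linear in the conditional distributions of labels given vertices. To bound it, we may therefore assume that each side uses one label per vertex. Agreement then defines a bipartite graph between $V\setminus S$ and $V\setminus T$.

This graph contains no $K_{t,t}$. Indeed, in such a subgraph every variable mentioned on both sides would have a unique value. These values would satisfy every clause listed on both sides, and hence more than $(1-2\delta/3)m$ clauses.

We now use the counting argument of [18]. Draw $u_1,\dots,u_t$ independently from the vertex marginal of $\bar X$, and $v$ from that of $\bar Y$. By Jensen's inequality, $v$ is adjacent to all the $u_i$ in the bipartite graph with probability at least $\tau^t$. In that event, either two of the $u_i$ coincide outside $S$, or $v$ is one of at most $t-1$ common neighbors. Thus
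$$\tau^t\le\binom t2\frac1s+\frac{t-1}s\le\frac{t^2}s,$$
which proves the claim.

There are four choices of endpoints. So outcomes in which both projected pairs leave their sets contribute at most $\varepsilon$ to $p_{\mathcal A}(X,Y)$. By independence, the remaining outcomes contribute at most $hh'+hl'+lh'$. $\square$

## 4 The Exact Ratio at Each Level of the Hierarchy

Throughout this section, $k\ge2$ is fixed and $\rho=1-1/k$. We first bound the profiles of small sets. The first lemma is a variant of a bound of Alon and Kahale [3], proved here by the usual ball-growing argument.

**Lemma 4.1.** *If $G$ has no odd cycle of length at most $2R$ and $(1+\eta/4)^R>2s$, then $G$ is $(s,1/2+\eta)$-sparse.*

*Proof.* Let $|S|\le s$, and normalize $X(S,S)=1$. Give $u\in S$ the weight $X(\{u\},S)+1/s$, so that the total weight is at most $2$.

Choose a vertex in the graph induced on $S$. For some $r<R$, the ball of radius $r+1$ around it weighs at most $1+\eta/4$ times the ball of radius $r$. Keep the smaller ball, discard the next layer, and repeat on the remaining induced graph.

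The kept balls are bipartite, and no edges join them. The discarded set $Z$ weighs at most $\eta/2$. Hence there is a partition $S=S_1\cup S_2$ in which every non-crossing edge meets $Z$. These edges have mass at most $2X(Z,S)\le\eta$. Testing $X\succeq0$ on $\mathbf 1_{S_1}-\mathbf 1_{S_2}$ shows that the crossing pairs have mass at most $1/2$. $\square$

The next proof applies the clique inequality of Moon and Moser [23] to $k$-laws. A related exactness theorem for the stability number was recently proved by Baek and Vargas [5].

**Lemma 4.2.** *Suppose that the link of every $(k-2)$-clique of $G$ is $(s,1/2+\eta)$-sparse. Then*
$$e_G(X;S)\le(\rho+\eta)X(S,V)\qquad(X\in\mathcal M_V^k,\ |S|\le s).$$

*Proof.* The case $k=2$ is immediate, so let $k\ge3$. Draw $(x_1,\dots,x_k)$ from a $k$-law with marginal $X$. Let $c_j$ be the probability that $x_1,\dots,x_j$ form a $j$-clique in $S$. Thus $c_1=X(S,V)$, which we may assume positive, and $c_2=e_G(X;S)$.

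For $2\le j\le k-1$, let $r_j$ be the probability that both $x_j$ and $x_{j+1}$ extend $x_1,\dots,x_{j-1}$ to a $j$-clique in $S$. Then

$$
c_j^2\le c_{j-1}r_j,\qquad jr_j\le c_j+(j-1)c_{j+1},\qquad c_k\le(1/2+\eta)r_{k-1}. \tag{4.1}
$$

To see this, note that the conditional distribution of $(x_j,x_{j+1})$ given the preceding coordinates is positive semidefinite by (2.1). Cauchy–Schwarz, applied conditionally and then to the average, gives the first inequality. The assumption on links gives the third.

For the second, suppose that $x_1,\dots,x_j$ form a clique in $S$. Count the positions at which substituting $x_{j+1}$ again gives a clique in $S$. There is at most one, unless all $j+1$ vertices form a clique in $S$, in which case there are $j$. Taking expectations and using symmetry gives the inequality.

Put $\tau_j=c_{j+1}/c_j$ whenever $c_j>0$. The first two inequalities give $j\tau_{j-1}\le1+(j-1)\tau_j$, and hence
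$$\frac{1-\tau_j}{j}\le\frac{1-\tau_{j-1}}{j-1}\le\dots\le1-\tau_1.$$
If $\tau_j=0$ for some $j\le k-1$, then $\tau_1\le\rho$. Otherwise, the last two inequalities in (4.1) give $k\tau_{k-1}\le1+2\eta(k-1)$. Therefore $1-\tau_1\ge(1-2\eta)/k$, and so $\tau_1\le\rho+\eta$. $\square$

We next construct $k$-laws of large value. Suppose that $G$ has a $k$-clique, and let $(v_1,\dots,v_k)$ be a uniformly random ordered $k$-clique. Call $G$ *$\lambda$-mixing* if, conditionally on any values of $v_1,\dots,v_j$ with $0\le j\le k-2$,
$$|\mathrm{Cov}(f(v_{j+1}),f'(v_{j+2}))|\le\lambda\|f\|\|f'\|$$
for all functions $f,f'$. The norms are the conditional $L^2$ norms.

The proof below combines clique-counting moments, as in [13], with the swap-walk estimate for high-dimensional expanders [2, 11].

**Lemma 4.3.** *For every $\eta>0$ there is $\lambda=\lambda(k,\eta)>0$ such that every $\lambda$-mixing graph has a matrix $X\in\mathcal M_V^k$ with $e_G(X)\ge1-\eta$.*

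*Proof.* Condition on some coordinates of the random clique. If $f$ and $f'$ depend on disjoint groups of $a$ and $b$ other coordinates, then

$$
|\mathrm{Cov}(f,f')|\le ab\lambda\|f\|\|f'\|. \tag{4.2}
$$

This follows by induction on $a+b$. When $b\ge2$, choose a coordinate $v$ of the second group and write
$$\mathrm{Cov}(f,f')=\mathrm{Cov}(f,\mathrm E[f'\mid v])+\mathrm E[\mathrm{Cov}(f,f'\mid v)].$$
The two terms are bounded by $a\lambda\|f\|\|f'\|$ and $a(b-1)\lambda\|f\|\|f'\|$. The case $a\ge2$ is symmetric.

For $|A|\le k$, let $\pi(A)$ be the probability that the random clique begins with a fixed enumeration of $A$. For $\omega\ge1$, define
$$\mu(u_1,\dots,u_k)=Z^{-1}\omega^{|A|}\pi(A),\qquad A=\{u_1,\dots,u_k\},$$
where $Z$ normalizes the total mass. Grouping tuples by their pattern of repetitions gives $Z\le\omega^k+k^k\omega^{k-1}$. The $k$-cliques have mass $\omega^k/Z$, which is at least $1-\eta$ for a suitable $\omega=\omega(k,\eta)$. It remains to verify (2.1).

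Fix $w\in V^{k-2r}$, and let $W$ be its set of entries. If $\pi(W)=0$, the matrix in (2.1) vanishes. Otherwise put $\pi_W(A)=\pi(W\cup A)/\pi(W)$ for $A$ disjoint from $W$. After merging identical rows and columns, we must prove
$$Q(f):=\sum_{A,A'}\omega^{|A\cup A'|}\pi_W(A\cup A')f(A)f(A')\ge0.$$
Here $A,A'$ range over the sets of size at most $r$ on which $\pi_W$ is positive. Put $\|f\|_*^2=\sum_A\pi_W(A)f(A)^2$.

Let $\mathrm E_C$ denote expectation given that the clique begins with $W\cup C$. Let $U_a$ be the set of its next $a$ vertices, and $U'_b$ the set of the following $b$. Grouping terms by $C=A\cap A'$ gives
$$
Q(f)=\sum_C\omega^{|C|}\pi_W(C)\sum_{a,b=0}^{r-|C|}\frac{\omega^{a+b}}{a!\,b!}\,\mathrm E_C[f(C\cup U_a)f(C\cup U'_b)].
$$
No term involves more than $|W|+2r\le k$ vertices. For $c+a\le r$, we also have

$$
\sum_{|C|=c}\pi_W(C)\,\mathrm E_C[f(C\cup U_a)^2]=\frac{(c+a)!}{c!}\sum_{|A|=c+a}\pi_W(A)f(A)^2\le r!\,\|f\|_*^2. \tag{4.3}
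$$

Define
$$(Tf)(C)=\sum_{a=0}^{r-|C|}\frac{\omega^a}{a!}\,\mathrm E_C[f(C\cup U_a)].$$
In $Q(f)$, replace each expectation by the product of the two expectations. By (4.2), (4.3) and Cauchy–Schwarz,
$$Q(f)\ge\|Tf\|_*^2-C_1\lambda\|f\|_*^2,$$
where $C_1$ depends only on $k,\omega$.

The value of $(T-I)f$ at $C$ involves only strictly larger sets, so $(T-I)^{r+1}=0$. By (4.3) and Jensen's inequality, the norm of $T-I$ is bounded in terms of $k,\omega$. Hence $T^{-1}$ has norm at most some $C_2(k,\omega)$. Any $\lambda\le1/(C_1C_2^2)$ now gives $Q\ge0$. $\square$

We will use the matrix Bernstein inequality [25]. If $Z_i$ are independent, centered, symmetric $N\times N$ matrices with $\|Z_i\|\le1$ and $\|\sum\mathrm EZ_i^2\|\le v$, then

$$
\mathrm{Prob}\Big\{\Big\|\sum Z_i\Big\|\ge x\Big\}\le2N\exp\Big(-\frac{x^2}{2v+2x/3}\Big). \tag{4.4}
$$

**Lemma 4.4.** *Fix $\eta>0$. Given an integer $g$, one can sample in time $2^{O(g\log g)}$ a graph with at least $2^g$ vertices that has the following properties with probability $1-o(1)$ as $g\to\infty$.*

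*(a) Some $X\in\mathcal M_V^k$ satisfies $e_G(X)\ge1-\eta$.*

*(b) No link of a $(k-2)$-clique has an odd cycle of length at most $g$.*

*(c) Every set of at most $2^g$ vertices induces a $(2k-1)$-colorable graph.*

*Proof.* Let $\lambda=\lambda(k,\eta/2)$. We construct $\lambda$-mixing graphs $G_1$ and $G_2$ that satisfy (b) and (c), respectively. Their product, in which adjacency is required in both coordinates, inherits (b) and (c) through its projections. It satisfies (a) because the product of two $k$-laws is a $k$-law.

*The graph $G_1$.* We use a randomly twisted form of Blom's symmetric polynomial scheme [7]. Put $L=g^2$. Take a field $\mathbb F$ of characteristic two with $L^{2g}\le|\mathbb F|<2L^{2g}$, and a set $I\subset\mathbb F$ of $L$ *indices*. For each unordered pair of distinct indices, choose an independent uniform $b_{ii'}\in\mathbb F$.

The vertices are the pairs $(i,y)$, where $i\in I$ and $y$ is a polynomial over $\mathbb F$ of degree at most $k-2$. Join $(i,y)$ and $(i',y')$ when
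$$i\ne i',\qquad y(i')+y'(i)=b_{ii'}.$$
By interpolation, a $j$-clique with $j\le k-1$ has exactly $|\mathbb F|^{k-1-j}$ common neighbors of each unused index. Thus, given a $j$-clique $U$ with $j\le k-2$, the next two vertices of the random $k$-clique form a uniform edge of its link.

Condition on all $b_{ii'}$ involving an index of $U$. This fixes the vertex set of the link. Between any two of its $L-j$ index classes the graph is regular. Dividing these blocks by their common degree gives independent doubly stochastic matrices, each with the uniform averaging matrix as its mean.

By (4.4), the resulting adjacency matrix is within $\lambda L/4$ of its mean, except with probability $2^{O(g\log g)}e^{-\Omega(g^2)}$. Its row sums are $L-j-1$, and its mean has norm $1$ on the orthogonal complement of the constants. There are only $2^{O(g\log g)}$ choices of $U$. So $G_1$ is $\lambda$-mixing with probability $1-o(1)$.

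To prove (b), fix a set $I_0$ of $k-2$ indices. If $R$ is a symmetric bivariate polynomial of degree at most $k-2$ in each variable, then
$$(i,y)\mapsto(i,y+R(i,\cdot))$$
is an automorphism. These automorphisms act transitively on the cliques with index set $I_0$. Indeed, the differences $r_i$ between two such cliques satisfy $r_i(i')=r_{i'}(i)$. Choose $i_0\notin I_0$, prescribe $R(i,i')=R(i',i)=r_i(i')$ for $i\in I_0$ and $i'\in I_0\cup\{i_0\}$, put $R(i_0,i_0)=0$, and interpolate.

It is therefore enough to consider one clique for each $I_0$. Choose it after conditioning on the $b_{ii'}$ that involve $I_0$, and put $\Pi(x)=\prod_{i\in I_0}(x+i)$. The vertices of its link have the form
$$(i,\ y_i+z\,\Pi(i)\Pi),\qquad i\in I\setminus I_0,\ z\in\mathbb F,$$
with fixed polynomials $y_i$. Two such vertices with distinct indices are adjacent exactly when
$$z+z'=d_{ii'}:=\frac{b_{ii'}+y_i(i')+y_{i'}(i)}{\Pi(i)\Pi(i')}.$$

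The $d_{ii'}$ are independent and uniform, and they sum to zero along every cycle of the link. In a closed index sequence of odd length, some pair occurs an odd number of times, so the sum vanishes with probability $1/|\mathbb F|$. Thus (b) fails with probability at most $gL^{g+k}/|\mathbb F|=o(1)$.

*The graph $G_2$.* Take a random graph on $N=2^{4k(4k-3)g}$ vertices with edge probability $\nu=2^{-16kg}$. Then
$$N\nu^{k-1}=2^{4kg},\qquad N\nu^{k-1/2}=2^{-4kg}.$$
For $r\le2^g$, the probability that some $r$ vertices span at least $(k-1/2)r$ edges is at most
$$N^r(r^2\nu)^{(k-1/2)r}\le2^{-gr}.$$
So, with probability $1-o(1)$, every subgraph on at most $2^g$ vertices has a vertex of degree at most $2k-2$. This proves (c).

By Chernoff's inequality, with probability $1-o(1)$ every set of $j\le k-1$ vertices has $(1+o(1))N\nu^j$ common neighbors. Conditionally on the edges at a $j$-clique with $j\le k-2$, its link is a random graph with edge probability $\nu$, say on $N'$ vertices. By (4.4) and a union bound, the adjacency matrices $A$ of all these links satisfy $\|A-\nu J\|=o(N'\nu)$.

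The neighbor counts show that all cliques of a given size have the same number of extensions to $k$-cliques, up to a factor $1+o(1)$. Hence the next two vertices of the random clique have joint distribution $(1+o(1))A/(N'^2\nu)$ entrywise, with marginals $(1+o(1))/N'$. This distribution differs from the product of its marginals by $o(1/N')$ in operator norm. Thus $G_2$ is $\lambda$-mixing for large $g$. $\square$

The last lemma shows that random duplication of coordinates evades a fixed copositive cut.

**Lemma 4.5.** *Fix $0<\eta<1$. Let $X\in\mathcal M_V^k$, $b=|V|^{10}$ and $|T|=b|V|$. Partition $T$ uniformly at random into sets $T_u$, $u\in V$, of size $b$. Put*
$$W_{ij}=X_{uv}/b^2\quad(i\in T_u,\ j\in T_v),\qquad X'=(1-\eta)W+\eta I/|T|.$$
*Then $X'\in\mathcal M_T^k$. For large $|V|$, each fixed copositive matrix $P$ on $T$ satisfies $P\bullet X'\ge0$ with probability at least $1-e^{-c|V|}$, where $c>0$ depends only on $\eta$.*

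*Proof.* The first assertion follows from (2.2) and convexity. Copositivity gives $P_{ij}\ge-\sqrt{P_{ii}P_{jj}}$. If the diagonal vanishes, there is nothing more to prove. Otherwise normalize its average to be $1$. It suffices to show $P\bullet W\ge-\eta$.

Put $\Lambda=(8|V|^2/\eta)^2$ and $Z=\{i\mid P_{ii}>\Lambda\}$. The rows and columns in $Z$ contribute to $P\bullet W$ at least
$$-\frac2{b^2}\sum_{i\in Z}\sqrt{P_{ii}}\sum_{j\in T}\sqrt{P_{jj}}\ \ge\ -\frac{2|T|^2}{b^2\sqrt\Lambda}=-\frac\eta4.$$
Set these rows and columns to zero, and lower every entry above $\Lambda$ to $\Lambda$. The resulting matrix $P'$ has entries in $[-\Lambda,\Lambda]$, and $P\bullet W\ge P'\bullet W-\eta/4$.

The matrix $P'$ is copositive. Indeed, take a minimizer of its quadratic form on the simplex with smallest support. This support contains no pair $i\ne j$ with $P'_{ij}=\Lambda$, because the form is concave along $e_i-e_j$. So no lowered entry occurs on the support, and the minimum is nonnegative.

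In particular, the entries of $P'$ have nonnegative sum. Hence
$$\mathrm E[P'\bullet W]\ge-\Lambda/(|T|-1)\ge-\eta/4.$$
Exchanging two elements of $T$ changes $P'\bullet W$ by at most $8\Lambda/b$. Azuma's inequality, applied while exposing a random permutation, gives
$$\mathrm{Prob}\{P'\bullet W<-\eta/2\}\le\exp\Big(-\frac{(\eta/4)^2}{2|T|(8\Lambda/b)^2}\Big)\le e^{-c|V|}.\qquad\square$$

We can now show that Theorem 2.3(i) is optimal.

**Theorem 4.6.** *Assume (H1). Fix $k\ge2$, and let the cuts in (2.3) be computable from $n$ alone in time polynomial in $n$. For any constants $\rho_1>1-1/k$ and $\gamma\in(0,1)$, no algorithm for (1.1) has ratio $\rho_1$ and running time $O(n^{(\log n)^{1-\gamma}})$. This holds even for $0/1$ tensors.*

*Proof.* Choose $\eta>0$ with $\rho_1(1-\eta)^4>\rho+3\eta$. Given an instance $\varphi$ of $\mathrm{Gap}_m$, put
$$t=\lceil\sqrt m\rceil,\qquad s=\lceil t^2(4/\eta)^t\rceil.$$
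Choose an even $g=\Theta(t)$ with $2^g\ge s$ and $(1+\eta/4)^{g/2}>2s$. Sample $G$ by Lemma 4.4, and form $\mathcal A(G,\varphi)$ by Proposition 3.1 with $\varepsilon=\eta$.

Let $b=|V|^{10}$ and $n=b|\Omega|$. Choose a uniformly random map $\{1,\dots,n\}\to\Omega$ with all fibers of size $b$, and pull the tensor back along it. We have $\log n=O(\sqrt m\log m)$. With probability $1-o(1)$, the lists are good and $G$ satisfies (a)–(c). Assume that this happens.

Suppose first that $\varphi$ is satisfiable, and fix a satisfying assignment. Let $T$ be the preimage of $\iota V$. Conditionally on $T$, its partition into fibers is uniform. Apply Lemma 4.5 to the matrix in (a), and extend $X'$ by zeros. There are $n^{O(1)}$ cuts and $|V|\ge2^g$, so $X'$ satisfies all cuts with probability $1-o(1)$. By Proposition 3.1(i),
$$p^{\max}\ge p_{\mathcal A}(X',X')\ge(1-\eta)^4.$$

Suppose next that $\varphi$ is $\delta$-unsatisfiable. By (2.2), every feasible matrix projects to some $\bar X\in\mathcal M_V^k$. Let $(h,l)$ be the profile of $(\bar X,S)$, where $|S|\le s$.

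By (c), the set $S$ splits into $2k-1$ independent sets $I_a$. Cauchy–Schwarz gives $\sum_a\bar X(I_a,I_a)\ge\bar X(S,S)/(2k-1)$, and hence
$$h\le\frac{2k-2}{2k-1}(1-l).$$
Symmetry gives $\bar X(S,V)\le1-l/2$. So (b) and Lemmas 4.1 and 4.2 yield
$$h\le\rho(1-l/2)+\eta.$$
After decreasing $h$ by at most $\eta$, the profile therefore lies in the polygon with vertices
$$(0,0),\qquad(\rho,0),\qquad\Big(\frac{2k-2}{2k+1},\frac2{2k+1}\Big),\qquad(0,1).$$
Doing this for both profiles changes $\Phi$ by at most $2\eta$.

Since $\Phi$ is bi-linear, its maximum over two copies of the polygon occurs at a pair of vertices. Its value is zero if one vertex is $(0,0)$, and at most $\rho$ if one is $(\rho,0)$ or $(0,1)$. In the remaining case it equals
$$\frac{4(k-1)(k+1)}{(2k+1)^2}=\rho\,\frac{4k(k+1)}{(2k+1)^2}<\rho.$$
Proposition 3.1(ii) now gives $p^{\max}\le\rho+3\eta$.

An algorithm of ratio $\rho_1$ separates the two cases. With the stated running time, it would solve $\mathrm{Gap}_m$ in randomized time
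$$\exp\big(O((\sqrt m\log m)^{2-\gamma})\big)=O(2^{m^{1-\gamma/3}}),$$
contrary to (H1). $\square$

## 5 Relaxations That Depend on the Objective

A procedure that sees $\mathcal A$ might recognize the graphs of Section 4 and cut off their solutions. To handle all such procedures, we need sparse graphs that are hard to distinguish from graphs with large cliques.

We use a variant of Manurangsi's graph of partial assignments and his biclique estimate [21], with subsampling as in [10]. The coloring step follows the container idea of [15]. Related gaps were obtained from a planted clique hypothesis in [22].

**Lemma 5.1.** *Fix $0<\beta\le1/40$, and put $q=m^{-\beta}$. For an instance $\psi$ of $\mathrm{Gap}_m$, the random graph $G(\psi)$ defined below has $N$ vertices, where $qm\le\log N\le5qm$ for large $m$. With probability $1-o(1)$, uniformly in $\psi$, the following hold.*

*(i) If $\psi$ is satisfiable, then $G(\psi)$ has an $m$-clique.*

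*(ii) If $\psi$ is $\delta$-unsatisfiable, then $G(\psi)$ is $(s,1-q^{15})$-sparse, where $s=\lfloor e^{q^8m}\rfloor$.*

*Proof.* A *sample* is a random set of literals. Independently for each of the $3m$ variables, it contains the positive literal, the negative literal, or neither, with probabilities $q,q,1-2q$. It is *valid* if it falsifies no clause of $\psi$.

Put $H=(1-q)^{3m}$ and $N=\lceil2m/H\rceil$. The vertices are $N$ independent samples. Two distinct vertices are adjacent if both are valid and their union contains no complementary literals. A sample is contained in a fixed satisfying assignment with probability $H$, so Chebyshev's inequality proves (i).

For (ii), put $\kappa=\delta q^3/(48B)$. Given a set $A$ of literals, let $P(A)$ be the probability that a sample is valid and contained in $A$. Let $A^\perp$ consist of the literals whose negations are not in $A$. We claim that

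$$
P(A)P(A^\perp)\le H^2e^{-8\kappa m}. \tag{5.1}
$$

Let $z$ be the number of variables with zero or two literals in $A$. Ignoring validity, the product of the two probabilities equals
$$H^2\big(1-q^2/(1-q)^2\big)^z.$$
This proves (5.1) if $z\ge\delta m/(2B)$. Otherwise, the assignment that $A$ gives to the remaining variables falsifies at least $\delta m/2$ clauses. Among them are at least $\delta m/(6B)$ clauses with pairwise disjoint variables. Conditionally on being contained in $A$, a sample falsifies these independently, each with probability at least $q^3$. This again gives (5.1).

Call $A$ *thin* if $P(A)\le He^{-4\kappa m}$. By (5.1), at least one of $A,A^\perp$ is thin. If $A$ is thin, then

$$
\mathrm{Prob}\{\text{a sample is valid and has at most }q^4m\text{ literals outside }A\}\le He^{-3\kappa m}. \tag{5.2}
$$

Indeed, deleting the outside literals preserves validity and does not decrease the probability of a sample. Each resulting set has at most $(6m+1)^{q^4m}\le e^{\kappa m}$ preimages.

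Put $D=\lceil6/q^4\rceil$, and consider a sequence of at most $s$ distinct vertices. Call a term *predictable* if it is valid and has at most $q^4m$ literals outside some thin set of the form $A$ or $A^\perp$, where $A$ is a union of fewer than $D$ earlier terms.

The unpredictable terms induce a $D$-colorable graph. To see this, suppose that an unpredictable term $v$ has earlier unpredictable neighbors $u_1,\dots,u_D$, in that order. Put $A_j=u_1\cup\dots\cup u_j$. For $0\le j<D$, we have $v\subseteq A_j^\perp$, so $A_j^\perp$ is not thin. Hence $A_j$ is thin, and $u_{j+1}$ has more than $q^4m$ literals outside it. This gives $|A_D|>6m$, which is impossible. Greedy coloring therefore uses at most $D$ colors.

We next show that every such sequence has many unpredictable terms. Given the earlier terms, there are at most $2s^{D-1}\le e^{\kappa m}$ relevant thin sets. By (5.2), the next term is predictable with conditional probability at most $He^{-2\kappa m}$.

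Put $\theta=\kappa/2$. The expected number of sequences of length $r$ with at least $(1-\theta)r$ predictable terms is at most
$$\big(2N(He^{-2\kappa m})^{1-\theta}\big)^r\le\big((4m+2)e^{-\kappa m}\big)^r.$$
Here we used $NH\le2m+1$, $H\ge e^{-m}$ and $\theta\le1/4$. The sum over $r\ge1$ is $o(1)$. So we may assume that in every sequence of length at most $s$, at least a fraction $\theta$ of the terms are unpredictable.

Finally, let $X\succeq0$ be nonnegative and $|S|\le s$. Order $S$ by nonincreasing weights $X(\{u\},S)$. The preceding property applies to every prefix. By summation by parts, the unpredictable terms carry at least a fraction $\theta$ of the weight. Thus some independent set $I\subseteq S$ has $X(I,S)\ge(\theta/D)X(S,S)$. Since $X(I,S)^2\le X(I,I)X(S,S)$, we obtain
$$X(I,I)\ge(\theta/D)^2X(S,S)\ge q^{15}X(S,S)$$
for large $m$. This proves (ii). $\square$

The next proof uses formulas of two sizes. If a relaxation detects the sparse graphs, its oracle solves the smaller formulas. If it does not, an approximation algorithm for its bi-linear program solves the larger ones.

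**Theorem 5.2.** *Assume (H2), and fix any tractable semidefinite relaxation. For every $\gamma\in(0,1)$, no algorithm for (1.1) has ratio $1-(\log n)^{-\gamma}$ and running time $O(n^{(\log n)^{1-\gamma}})$, even on $0/1$ tensors. In particular, there is no approximation scheme with running time $n^{\mathrm{poly}(1/\varepsilon)}$.*

*Proof.* Suppose that such an algorithm exists. For large $m$, put
$$q=m^{-\gamma/40},\quad \varepsilon=q^{16},\quad s=\lfloor e^{q^8m}\rfloor,\quad t=\lfloor q^9m\rfloor,\quad M=\lfloor q^{10}m^2\rfloor.$$
Then $s\ge t^2(4/\varepsilon)^t$.

The distribution of the samples in Lemma 5.1 does not depend on $\psi$, and $\mathrm{Gap}_m$ has $2^{O(m\log m)}$ instances. By Hoeffding's inequality, we can fix $m^2$ outcomes of the sampling so that, for every $\psi$, a majority of the resulting graphs $G_1(\psi),\dots,G_{m^2}(\psi)$ satisfy the conclusion of that lemma. Let $\mathcal G$ be the set of all graphs $G_r(\psi)$ that are $(s,1-q^{15})$-sparse. Then $|\mathcal G|\le2^{O(m\log m)}$.

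Fix good lists in Proposition 3.1 for $N$ vertices and $M$ clauses. For instances $\varphi$ of $\mathrm{Gap}_M$, the tensors $\mathcal A(G,\varphi)$ have a common dimension $n$, with
$$qm\le\log n=O(qm).$$
In particular, $(\log n)^{-\gamma}\le\varepsilon$.

Fix a satisfying assignment for each satisfiable $\varphi$. For the tensor $\mathcal A(G,\varphi)$, run both oracles on the adjacency matrix of $\iota G$ with accuracy $\varepsilon$. Call $(G,\varphi)$ *high* if both return value at least $1-2\varepsilon$. If $G$ has an $m$-clique, then the pair is high, because $\mathcal C_n$ contains a point of value $1-1/m\ge1-\varepsilon$. There are two cases.

*Case 1: for some satisfiable $\varphi$, no pair $(G,\varphi)$ with $G\in\mathcal G$ is high.* Hard-wire this formula, its assignment, the lists and the samples. Accept $\psi$ if a majority of the pairs $(G_r(\psi),\varphi)$ are high. This solves $\mathrm{Gap}_m$ by a circuit of size
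$$\exp(O(qm))\le2^{m^{1-\gamma/80}}.$$

*Case 2: every satisfiable $\varphi$ forms a high pair with some $G\in\mathcal G$.* Hard-wire $\mathcal G$ and the lists. Given $\varphi$, run the approximation algorithm on $\mathcal A(G,\varphi)$ for every $G\in\mathcal G$.

If $\varphi$ is satisfiable, Proposition 3.1(i) shows that some returned value is at least $(1-\varepsilon)(1-2\varepsilon)^2\ge1-5\varepsilon$. If $\varphi$ is $\delta$-unsatisfiable, then (1.2), (3.1) and Proposition 3.1(ii) bound every returned value by
$$1-q^{15}+\varepsilon<1-5\varepsilon.$$
This solves $\mathrm{Gap}_M$ by a circuit of size
$$\exp(O(m^{2-\gamma}))\le2^{M^{1-\gamma/4}}.$$

For sufficiently large $m$, both cases contradict (H2).

Finally, suppose that a scheme reaches accuracy $\varepsilon$ in time $n^{O(\varepsilon^{-a})}$. Taking $\gamma=1/(a+2)$ and $\varepsilon=(\log n)^{-\gamma}$ gives an algorithm of the excluded kind. $\square$

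**Remark 5.3.** Neither tractability nor semidefiniteness can be dropped from Theorem 5.2. The choice $K=K'=\mathcal C_n$ satisfies (1.2) and has an $n^{O(1/\varepsilon)}$-time scheme [19]. The polyhedral relaxations of [17], used in [20, (5.8)], have polynomially many vertices at each fixed level. Their bi-linear programs can therefore be solved exactly in polynomial time by enumeration.

## 6 Final Remarks

Under (H1), the relaxation proposed in [20] has approximation threshold $1/2$ for all polynomial-time computable cuts that depend only on the dimension. Using moments of degree $k$ moves the threshold to exactly $1-1/k$. Every constant ratio strictly between the threshold and $1$ has complexity $n^{(\log n)^{1+o(1)}}$, in the sense of Theorems 2.3 and 4.6.

Two questions remain. For relaxations that depend on the objective, Theorem 5.2 excludes schemes whose exponent is polynomial in $1/\varepsilon$, but it does not exclude every PTAS. It would be interesting to obtain hardness at a fixed accuracy in this generality. We also leave open the exact thresholds of the corresponding multi-linear programs over three or more simplices.
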